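\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Paired comparisons under a median restriction:\\ nonlinear resistance and graph distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parametric paired-comparison models, the accuracy of an estimated merit difference is governed by effective resistance. We determine what takes its place when the noise has conditional median zero and an unknown distribution that may vary across comparisons and depend on the covariates. We assume that a continuous covariate moves each winning probability through one half at a linear rate, with H\"older smoothness $s\ge1$. Suppose that each item has of order $d$ comparisons, that their total number is polynomial in $d$, and that the design is covered by well-connected blocks, arranged in any way. We show that the minimax error of every identifiable contrast of merits and covariate effects is the least value of
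\[
\|w\|_{(2s+1)/(s+1)}+d^{-s^2/(2s+1)}\|w\|_1
\]
over the flows $w$ that represent the contrast. This holds up to logarithmic factors for $s>1$, and up to a factor $d^{o(1)}$ for $s=1$. The first term corresponds to a nonlinear resistance. The second is a bias that grows linearly with graph distance and that no number of parallel paths can remove. The designs covered include round robins, Erd\H{o}s--R\'enyi graphs of polynomial degree, and bounded-degree graphs with repeated comparisons.
\end{abstract}

\section{Introduction}

Paired comparisons turn local contests into a global ranking. Two items that never meet are compared through chains of intermediate opponents, and a basic question is how accurately this can be done. For parametric models the answer is electrical. If every comparison is regarded as a unit resistor, the squared error of a merit difference behaves like the effective resistance between the two items \citep{HOS19,HOS20}. Errors on parallel chains average out, so distant items may be compared as accurately as neighbors.

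\citet{Song26} removed the assumption of a known link. They model the outcome of comparison $e$, between items $i_e$ and $j_e$, as
\begin{equation}\label{model}
Y_e=2\,\mathbb{I}\big(X_e+\theta_{i_e}-\theta_{j_e}+Z_e^\top\eta>\varepsilon_e\big)-1 .
\end{equation}
Here $\theta_i$ is the merit of item $i$, $X_e$ is a continuous covariate (the special regressor), and $Z_e$ contains other covariates, such as the home field. Their method needs the noise to be independent of $X_e$ given $Z_e$. It also needs the support of $X_e$ to cover the whole range of the noise. Their theory is for the complete graph, and they leave other graphs open.

Both requirements can fail. Lopsided games need not be as noisy as close ones, and a bounded covariate cannot cover logistic or normal noise. In this study we keep model \eqref{model} and replace the two requirements by the restriction that $\varepsilon_e$ has conditional median zero. In words, the side with the larger index is the more likely to win. Subject to regularity conditions, the winning probability is otherwise unknown and may be a different function in every comparison.

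Write $\beta=(\theta^\top,\eta^\top)^\top$, and define $v_e$ by $v_e^\top\beta=\theta_{i_e}-\theta_{j_e}+Z_e^\top\eta$. A \emph{flow} for the contrast $\ell^\top\beta$ is a vector $w$ with $\sum_e w_ev_e=\ell$. Without covariates $Z_e$, the flows for $\theta_i-\theta_j$ are the usual unit flows from $i$ to $j$. For smoothness $s\ge1$ and of order $d$ comparisons per item, define
\begin{equation}\label{Phi}
\Phi_s(\ell)=\min_{w:\ \sum_e w_ev_e=\ell}\big\{\|w\|_q+\delta^s\|w\|_1\big\},
\qquad q=\frac{2s+1}{s+1},\quad \delta=d^{-s/(2s+1)} .
\end{equation}
The classical counterpart is $\min\|w\|_2$, the square root of the effective resistance.

Our main result is that $\Phi_s(\ell)$ is the minimax error, up to logarithmic factors if $s>1$ and up to $d^{o(1)}$ if $s=1$. We take the total number $N$ of comparisons to be polynomial in $d$. The lower bound holds on every graph with degrees $O(d)$. The upper bound holds on every graph covered by well-connected blocks with degrees of order $d$. Some consequences are as follows.
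\begin{itemize}
\item If the degrees are $O(d)$, no estimator of $\theta_i-\theta_j$ has worst-case error below $d^{-s^2/(2s+1)-o(1)}\dist(i,j)$, however small the effective resistance is.
\item If both design conditions hold, $s=1$ and there are no covariates $Z_e$, the minimax error is $d^{-1/3+o(1)}\dist(i,j)$. The graph matters only through the length of a shortest path.
\item On a three-dimensional grid with $d$ comparisons per edge and no $Z_e$, the effective resistance is $O(1/d)$ at all distances. For $s>1$, the minimax error is instead $\delta+\delta^s\dist(i,j)$, up to logarithmic factors.
\end{itemize}

The second term of \eqref{Phi} has a simple origin. The data are informative about $\beta$ through the values of $X_e$ at which the winning probabilities cross one half. Because the merits are unknown, a crossing point cannot be located to better than $\delta$. A smooth function can contain an oscillation of wavelength slightly below $\delta$ and amplitude nearly $\delta^s$. If its phase is tied to the unknown crossing point, the oscillation shifts that point in a chosen direction and cannot be detected. These shifts add up along paths.

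\subsection{Literature review}

For the Bradley--Terry model with a growing number of items, \citet{SY99} treated the complete graph, \citet{Han20} sparse random graphs, and \citet{Yan25} covariates. The role of the graph was studied by \citet{Shah16} and \citet{HOS19,HOS20}, and recently by \citet{HLX26} and \citet{YM26}. These works assume a known link. \citet{Song26} use the special regressor transformation of \citet{Lewbel98,Lewbel00}. With a known regressor density it gives an unbiased observation of each $v_e^\top\beta$, and so leads to the cost $\|w\|_2$ again.

The median restriction is due to \citet{Manski75,Manski85}. For a parameter of fixed dimension, \citet{KP90} obtained the cube-root rate. \citet{Horowitz92,Horowitz93} introduced smoothed maximum score and found the optimal rate $N^{-s/(2s+1)}$. \citet{CJLZ22} studied averages of such estimators over subsamples, and iterations with shrinking bandwidths. \citet{CR26} studied maximum score under multiway dependence. We are not aware of a minimax theory for merit contrasts on comparison graphs under this restriction. A power of $\min\|w\|_q$ is known as the $p$-resistance in semi-supervised learning \citep{HL09,AvL11}.

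Several of our tools have precedents. Our estimating function is the gradient of Horowitz's criterion. We truncate products of kernel estimates by their total resolution, as in the higher-order estimators of \citet{Robins08}. Cancelling a nonlinear bias with complex-valued noise goes back to \citet{Stefanski89}. The lower bound combines a two-point argument \citep{DL91} with moment matching \citep{LNS99}.

Section \ref{Sec2} gives the conditions and the estimator, Section \ref{Sec3} the main theorems, and Section \ref{Sec4} examples. Section \ref{Sec5} discusses limitations. All proofs are in the Supplementary Material that follows it.

{\bf Notations:} $\|\cdot\|_r$ is the $\ell_r$-norm, and $q'=2+1/s$ is the exponent conjugate to $q$. The matrix $V$ has rows $v_e^\top$, and $\dist$ is the graph distance. We put $s_0=\lceil s\rceil-1$ and $H=d^{-1/(2s+1)}$, so that
\[
\delta=H^s,\qquad dH\delta^2=1,\qquad d\delta^{q'}=1 .
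\]
The positive constants $c$ and $C$ depend only on the fixed quantities $s,p,B,C_0,C_1,\lambda$ introduced below. Statements involving $d$ hold for all $d$ larger than such a constant. A star marks the true parameter.

\section{Model, Identifiability and Estimation}\label{Sec2}

\subsection{Median-restricted paired-comparison model}

There are $n$ items and $N$ comparisons. Every item is compared at least once, and a pair may meet repeatedly. The pairs and the covariates $Z_e\in[-1,1]^p$ form the design, which we treat as fixed. We allow $p=0$. The vectors $(X_e,\varepsilon_e)$ are independent across $e$, but need not be identically distributed. Let $\tau_e=v_e^\top\beta^*$ and $\mu_e(x)=\E(Y_e\mid X_e=x)$. Fix $B\ge1$ and $C_1\ge8(B+1)$, and let $\I=[-B-1,B+1]$.

\begin{condition}\label{conM}
For every $e$, $|\tau_e|\le B$, and $X_e$ has a density $f_e\le C_1$ with $f_e\ge1/C_1$ on $\I$. Moreover,
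\[
C_1^{-1}\le \frac{\mu_e(x)}{x+\tau_e}\le C_1\qquad\text{for } x\in\I,\ x\ne-\tau_e .
\]
\end{condition}

The display holds for some $C_1$ if, given $X_e$, the noise has median zero and a uniformly bounded density that is bounded below on a fixed neighborhood of zero. Its tails are unrestricted. Only the indices of observed comparisons are bounded, so the merits may have a wide overall range.

\begin{condition}\label{conS}
If $s>1$, the derivatives of $g_e=\mu_ef_e$ of orders $0,\dots,s_0$ are bounded by $C_1$ on $\I$, and $|g_e^{(s_0)}(x)-g_e^{(s_0)}(y)|\le C_1|x-y|^{s-s_0}$ there. If $s=1$, nothing further is required.
\end{condition}

Let $\mathcal P_s$ be the class of parameters and distributions satisfying Conditions \ref{conM} and \ref{conS}. The next two conditions concern the design. Fix $C_0\ge2$ and $\lambda>0$.

\begin{condition}\label{conB}
$N\le d^{C_0}$, and there are sets of comparisons, called blocks, such that every comparison lies in at least one and at most $C_0$ blocks. If a block $\mathcal B$ involves the items $\mathcal N$, then each item appears in at most $C_0d$ comparisons of $\mathcal B$, and for all $\beta$,
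\[
\sum_{e\in\mathcal B}(v_e^\top\beta)^2\ge\lambda d\Big\{\sum_{i\in\mathcal N}(\theta_i-\bar\theta_{\mathcal N})^2+|\mathcal N|\,\|\eta\|_2^2\Big\},
\]
where $\bar\theta_{\mathcal N}$ is the average merit in $\mathcal N$.
\end{condition}

\begin{condition}\label{conD}
$N\le d^{C_0}$, and each item appears in at most $C_0d$ comparisons in total.
\end{condition}

Condition \ref{conB} does not restrict how the blocks are arranged. When $N\le d^{C_0}$, it covers the following designs.
\begin{itemize}
\item[(i)] A graph with degrees $O(d)$ and Laplacian spectral gap of order $d$ is a single block, provided that $\min_\theta\|V\beta\|_2^2\ge cN\|\eta\|_2^2$. This proviso corresponds to Condition 4 of \citet{Song26}. The round robin is an example. So are, with probability tending to one, heterogeneous Erd\H{o}s--R\'enyi graphs with edge probabilities of order $d/n$.
\item[(ii)] If $p=0$, any graph qualifies when each compared pair meets at least $d$ times. Divide the comparisons of each pair into blocks of size between $d$ and $2d$.
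\item[(iii)] If $p=0$, $n\ge2d$, and items $i,j$ meet once whenever $|i-j|\le d$, overlapping windows of $2d$ consecutive items serve as blocks.
\end{itemize}
Condition \ref{conD} holds in (i) and (iii). It holds in (ii) if each item has a bounded number of opponents and meets each of them $O(d)$ times.

\subsection{Identifiability and Estimation}

By Condition \ref{conM}, $-\tau_e$ is the only point of $\I$ at which $\mu_e$ changes sign. Hence $\ell^\top\beta^*$ is identifiable exactly when $\ell$ has a flow. We consider only such $\ell\ne0$, and estimate $\ell^\top\beta^*$ under Condition \ref{conB} in four steps.

\medskip\noindent{\bf Step 1: splitting.}
Let $M=\lceil\log^2d\rceil$, $\pi_0=1/(2C_0M^2)$ and $d_0=\pi_0d$. Each block has $M$ replications, and each replication has $2M$ batches. Independently for each $e$, place comparison $e$ in at most one batch. Each batch of each block containing $e$ is chosen with probability $\pi_0$.

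Steps 2 and 3 are carried out within one replication of one block, with $m$ items and batches $E_1,\dots,E_{2M}$. There we restrict all vectors to these $m$ merits and $\eta$. A vector is \emph{centered} if its merit coordinates sum to zero, and we center $\beta^*$. For a sufficiently small constant $\alpha>0$, define
\[
D=\operatorname{diag}(I_m,\,mI_p),\qquad A_r(y_e)=\frac{\alpha}{d_0}D^{-1}\sum_{e\in E_r}v_ey_e .
\]

\noindent{\bf Step 2: pilot.}
Let $k$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,s_0$. For $s=1$ take $k=1/2$. Write $k_H(x)=k(x/H)/H$, and let $[u]$ be the point of $[-B,B]$ nearest to $u$. Starting from $\widetilde\beta_0=0$, compute for $r=1,\dots,M$
\begin{equation}\label{pilot}
\widetilde\beta_r=\widetilde\beta_{r-1}+A_r\big(Y_ek_H(X_e+[u_e])-u_e+[u_e]\big),\qquad u_e=v_e^\top\widetilde\beta_{r-1}.
\end{equation}
The pilot estimator is $\widetilde\beta=\widetilde\beta_M$.

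\medskip\noindent{\bf Step 3: bias reduction, for $s>1$.}
Let $\K$ be a real polynomial times $\exp(-x^2/2)$, with integral one and vanishing moments of orders $1,\dots,s_0$. Write $\K_h(x)=\K(x/h)/h$ and $h_l=4^{-l}H$. For a final bandwidth $h=h_L\ge M^5\delta$ and a complex variable $\zeta$, put
\[
\K^\zeta=\K_{h_0}+\sum_{l=1}^L\zeta^l(\K_{h_l}-\K_{h_{l-1}}).
\]
Draw independent weights $W_e=4\exp(\ii\phi_e)$, where $\phi_e$ has density $(1+\tfrac12\cos\phi)/(2\pi)$ on $[0,2\pi]$. They satisfy
\begin{equation}\label{W}
\E W_e=1,\qquad \E W_e^j=0\quad(j\ge2).
\end{equation}
Starting from $\beta_0(\zeta)=\widetilde\beta$, define for $r=1,\dots,M$
\begin{equation}\label{refine}
\beta_r(\zeta)=\beta_{r-1}(\zeta)+A_{M+r}\big(W_eY_e\K^\zeta(X_e+v_e^\top\beta_{r-1}(\zeta))\big).
\end{equation}
These are entire functions of $\zeta$. For $\Psi(\zeta)=\sum_lc_l\zeta^l$, write $S_L\Psi=c_0+\dots+c_L$. The refined estimator is $\widehat\beta(h)=\Re S_L\beta_M$.

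The weights cancel the bias caused by passing noisy iterates through a nonlinear function. The truncation $S_L$ discards products of fine-scale terms, which have small means and large variances.

\medskip\noindent{\bf Step 4: combining the blocks.}
Let $w$ attain the minimum in \eqref{Phi}, and assign each comparison to one block that contains it. For $j=1,\dots,\lceil\log_2N\rceil$, class $j$ consists of the $N_j$ comparisons with $2^{-j}<|w_e|/\|w\|_\infty\le2^{1-j}$. If $s>1$ and $N_j>d$, let $h^{(j)}$ be the smallest $h_l$ that is at least
\[
\max\{N_j^{-1/(2s+1)},M^5\delta\}.
\]
For $e$ in such a class put $\widehat\tau_e=v_e^\top\widehat\beta(h^{(j)})$. For all other $e$ put $\widehat\tau_e=v_e^\top\widetilde\beta$. In both cases use the block assigned to $e$. The final estimator $\widehat T_\ell$ is the median of $\sum_ew_e\widehat\tau_e$ over the $M$ replications.

Finding $w$ is a convex problem that involves only the design. Given $w$ and the blocks, the estimator takes $N(\log d)^C$ operations, since \eqref{refine} can be run on power series truncated at degree $L$.

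\section{Theoretical Results}\label{Sec3}

Define the minimax error by
\[
\mathcal R_s(\ell)=\inf\Big\{\rho>0:\ \sup_{\mathcal P_s}\P(|\widehat T-\ell^\top\beta^*|>\rho)\le\tfrac14\ \text{ for some estimator }\widehat T\Big\},
\]
where estimators may be randomized. We first state the upper bound.

\begin{theorem}\label{ThU}
Suppose that Conditions \ref{conM}--\ref{conB} hold, with $s\ge1$. For every identifiable contrast $\ell$, with probability at least $1-\exp(-c\log^2d)$,
\[
|\widehat T_\ell-\ell^\top\beta^*|\le(\log d)^C\,\Phi_s(\ell).
\]
\end{theorem}

On a connected graph, a union bound makes Theorem \ref{ThU} simultaneous over all merit differences. Let $\widehat T_{ij}$ and $\Phi_{ij}$ be the estimate and the value of $\Phi_s$ for $\theta_i-\theta_j$. A vector $\theta$ that minimizes $\max_{i<j}|\theta_i-\theta_j-\widehat T_{ij}|/\Phi_{ij}$ then satisfies all these bounds within a factor of two. One ranking therefore serves for every pair.

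The lower bound does not use the blocks.

\begin{theorem}\label{ThL}
Let $s\ge1$ and let $\ell$ be an identifiable contrast.
\begin{itemize}
\item[(a)] For every design, $\mathcal R_s(\ell)\ge c\min\{\|w\|_q:V^\top w=\ell\}$.
\item[(b)] For every design satisfying Condition \ref{conD}, $\mathcal R_s(\ell)\ge\Phi_s(\ell)/\Lambda_d$. Here $\Lambda_d=(\log d)^C$ if $s>1$, and $\Lambda_d=\exp(C\sqrt{\log d}\,\log\log d)$ if $s=1$.
\end{itemize}
\end{theorem}

Theorem \ref{ThL} remains true if $X_e$ is known to be uniform on $\I$, each $\varepsilon_e$ is independent of $X_e$ with mean and median zero, and comparisons with the same $v_e$ share their noise distribution. Thus it is enough that the noise varies with the pair and $Z_e$, and extends beyond the support of the special regressor.

Together, the two theorems give the main result.

\begin{corollary}\label{CoMain}
Under Conditions \ref{conB} and \ref{conD}, for $s\ge1$ and every identifiable $\ell$,
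\[
\Lambda_d^{-1}\,\Phi_s(\ell)\le\mathcal R_s(\ell)\le(\log d)^C\,\Phi_s(\ell).
\]
\end{corollary}

As $s\to\infty$, the quantity $\Phi_s(\ell)$ tends to $\min\|w\|_2$. Effective resistance is thus the infinitely smooth end of the family \eqref{Phi}. The next section shows that graph distance is the other end.

\section{Examples}\label{Sec4}

We write $a\approx b$ if $a/b$ lies between $(\log d)^{-C}$ and $(\log d)^C$.

\begin{corollary}[Graph distance]\label{CoDist}
Under Condition \ref{conD}, every identifiable merit difference satisfies $\mathcal R_s(\theta_i-\theta_j)\ge\Lambda_d^{-1}\delta^s\dist(i,j)$. If also Condition \ref{conB} holds and $p=0$, then
\[
\mathcal R_1(\theta_i-\theta_j)=d^{-1/3+o(1)}\dist(i,j).
\]
\end{corollary}

With enough repetitions the distance term disappears, and no restriction on the graph or its degrees is needed.

\begin{corollary}[Nonlinear resistance]\label{CoRes}
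Let $p=0$ and $s>1$. On any graph in which each compared pair meets at least $d=\lceil N^{1/s}\rceil$ times, every identifiable $\ell$ satisfies $\mathcal R_s(\ell)\approx\min\{\|w\|_q:V^\top w=\ell\}$.
\end{corollary}

Both terms are visible on grids.

\begin{corollary}[Grids]\label{CoGrid}
Let $p=0$ and $s>1$. Let the items form a cubic grid of fixed dimension $k\le C_0/2$, with $d$ comparisons between neighbors and $N\le d^{C_0}$. If $\rho=\dist(i,j)\ge1$, then
\[
\mathcal R_s(\theta_i-\theta_j)\approx\delta^s\rho+
\begin{cases}
\delta\rho^{(s+1)/(2s+1)},&k=1,\\
\delta\rho^{1/(2s+1)},&k=2,\\
\delta,&k\ge3.
\end{cases}
\]
\end{corollary}

The square root of the effective resistance has order $(\rho/d)^{1/2}$, $\{\log(1+\rho)/d\}^{1/2}$ and $d^{-1/2}$ in these three cases. For $k\ge3$ it places no limit on the distance at which items can be compared. Under the median restriction the limit is $d^{s^2/(2s+1)}$, up to logarithmic factors.

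Finally, the rate for a covariate effect does not depend on the arrangement of the blocks.

\begin{corollary}[Covariate effects]\label{CoEta}
Under Conditions \ref{conB} and \ref{conD}, for $s>1$ and $1\le j\le p$,
\[
\mathcal R_s(\eta_j)\approx\big(\min\{N,d^s\}\big)^{-s/(2s+1)} .
\]
For $s=1$, $\mathcal R_1(\eta_j)=d^{-1/3+o(1)}$.
\end{corollary}

In a round robin with a fixed number of games per pair, this rate is $n^{-s\min(s,2)/(2s+1)}$. It has the exponent of the known-merit rate $N^{-s/(2s+1)}$ exactly when $s\ge2$.

\section{Summary}\label{Sec5}

We characterized the minimax error of merit contrasts and covariate effects under a median restriction, for designs satisfying Conditions \ref{conB} and \ref{conD}. The error is the value of a flow problem with a resistance term and a distance term. For the design of comparisons, this means that small effective resistance does not protect against heterogeneous noise. Items to be ranked against each other must also be joined by short paths.

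Several questions remain. Our bounds need not match when the degrees are very unequal, except in the setting of Corollary \ref{CoRes}. The upper bound does not cover designs that fail Condition \ref{conB}. The estimator uses $s$ and the constants in the conditions, and we have not derived its limiting distribution. Its logarithmic factors are large. It shows which rates are attainable, and we make no claim about its performance in small samples.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{ThU}}

We use the scalar Chernoff, Bernstein and Efron--Stein inequalities \citep{BLM13}, and two results of \citet[Theorems 1.1 and 1.6]{Tropp12} for independent $k\times k$ matrices $G_e$ with $\|G_e\|\le b$.
\begin{itemize}
\item If the $G_e$ are positive semidefinite and $\lambda_{\min}(\sum\E G_e)\ge\mu$, then $\lambda_{\min}(\sum G_e)\ge\mu/2$ except with probability $k\exp\{-\mu/(8b)\}$.
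\item If the $G_e$ have mean zero, and $\sum\E G_eG_e^*$ and $\sum\E G_e^*G_e$ have norm at most $\sigma^2$, then $\|\sum G_e\|\le C(\sigma\sqrt x+bx)$ except with probability $2k\exp(-x)$.
\end{itemize}
A quantity is called \emph{negligible} if it is at most $\exp(-c\log^2d)$. Since $n\le2N\le2d^{C_0}$, this property survives all the union bounds below over items, comparisons and batches.

\subsection{Stability and the pilot}

Within a block let $\|x\|_D=\|D^{1/2}x\|_2$. Suppose that weights $c_e\ge0$ sum to at most $S$ over the comparisons of each item. Since $|v_e^\top\beta|^2\le3(|\theta_{i_e}|^2+|\theta_{j_e}|^2+p\|\eta\|_2^2)$,
\begin{equation}\label{deg}
\sum_ec_e|v_e^\top x|^2\le CS\|x\|_D^2\qquad\text{for all complex }x.
\end{equation}

Each batch contains each comparison of its block independently with probability $\pi_0$, and $\|D^{-1/2}v_e\|_2^2\le2+p$. Apply the Chernoff bounds. Outside an event of negligible probability, every batch has degrees at most $2C_0d_0$ and satisfies
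\begin{equation}\label{gap}
\sum_{e\in E_r}|v_e^\top x|^2\ge\tfrac12\lambda d_0\|x\|_D^2\qquad\text{for centered }x .
\end{equation}
We condition on such a split throughout. Then $A_r(y_e)$ is centered, and $\|A_r(y_e)\|_\infty\le C\max_e|y_e|$.

Let $\xi_e$ be independent complex variables with mean zero, $\E|\xi_e|^2\le\sigma^2$ and $|\xi_e|\le b$. The Bernstein inequalities with $x=M^2$, together with \eqref{deg}, give
\begin{equation}\label{bern}
\|A_r(\xi_e)\|_\infty+\Big\|\frac1{d_0}\sum_{e\in E_r}\xi_eD^{-1/2}v_ev_e^\top D^{-1/2}\Big\|
\le C\Big(\frac{\sigma M^2}{\sqrt d}+\frac{bM^4}{d}\Big),
\end{equation}
except with probability $d^C\exp(-M^2)$.

\begin{lemma}\label{LeQ}
For any $\gamma_e\in[C_1^{-2},C_1^2]$, let $Q_rx=x-A_r(\gamma_ev_e^\top x)$. There is a constant $\kappa>0$ such that every product $Q$ of $j$ such maps satisfies, for centered $x$,
\[
\|Qx\|_D\le(1-\kappa)^j\|x\|_D,\qquad
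\|Qx\|_\infty\le C\min\{1,\sqrt m(1-\kappa)^j\}\|x\|_\infty .
\]
\end{lemma}

\begin{proof}
Each $Q_r$ preserves centered vectors and is self-adjoint for the $D$ inner product. By \eqref{deg} and \eqref{gap}, its eigenvalues on centered vectors lie in $[0,1-\kappa]$ when $\alpha$ is small. This proves the first bound. Since $\|x\|_\infty\le\|x\|_D\le C\sqrt m\|x\|_\infty$, it also gives the bound with $\sqrt m(1-\kappa)^j$.

Let $\|x\|_\infty\le1$, and let $(\theta^{(j)},\eta^{(j)})$ be its successive images. The first bound gives $\|\eta^{(j)}\|_2\le C(1-\kappa)^j$. The merit block of $Q_r$ is the identity minus $\alpha/d_0$ times a weighted Laplacian. It is a stochastic matrix if $2\alpha C_0C_1^2\le1$. Hence $\|\theta^{(j+1)}\|_\infty\le\|\theta^{(j)}\|_\infty+C(1-\kappa)^j$, and we sum over $j$.
\end{proof}

\begin{lemma}\label{LeP}
Except with negligible probability, $\|\widetilde\beta-\beta^*\|_\infty\le CM^3\delta$.
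\end{lemma}

\begin{proof}
Given the earlier batches, the kernel term in \eqref{pilot} has mean
\[
\int g_e(-[u_e]+Hx)k(x)\,dx=-\gamma_e'([u_e]-\tau_e)+O(\delta),\qquad\gamma_e'\in[C_1^{-2},C_1^2].
\]
For $s>1$ this follows from Taylor's theorem and Condition \ref{conM}. For $s=1$ it follows from Condition \ref{conM} alone, because $k\ge0$ and $H=\delta$.

The point $[u_e]$ lies between $u_e$ and $\tau_e$. So the whole summand has mean $-\gamma_e(u_e-\tau_e)+O(\delta)$, with $\gamma_e$ between $\gamma_e'$ and $1$. Apply \eqref{bern} with $\sigma^2=b=C/H$ to get
\[
\widetilde\beta_r-\beta^*=Q_r(\widetilde\beta_{r-1}-\beta^*)+x_r,
\]
where $x_r$ is centered and $\|x_r\|_\infty\le CM^2\delta$. Conditions \ref{conM} and \ref{conB} give $\|\beta^*\|_D^2\le Cm$. By Lemma \ref{LeQ}, the final error is at most $C\sqrt m(1-\kappa)^M+CM^3\delta$.
\end{proof}

\subsection{Bias and variance of the refined estimator}

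Let $s>1$ and $M^5\delta\le h=h_L\le H$, so that $L+1\le M$. We condition on a pilot satisfying Lemma \ref{LeP}, and renumber the batches of Step 3 as $1,\dots,M$. Define the entire functions
\[
y_e(t)=Y_e\K^\zeta(X_e+\tau_e+t),\qquad\psi_e(t)=\E y_e(t).
\]
Put $F_e=\sup\{|y_e(t)|:|\zeta|\le1/2,\ |t|\le h\}$. From now on, $Q_r$ is formed with $\gamma_e=g_e'(-\tau_e)$, which lies in $[C_1^{-2},C_1^2]$.

\begin{lemma}\label{LeK}
We have $F_e\le C_2/\delta$ for a constant $C_2$, and $\E F_e^2\le CM^2/H$. For complex $|t|\le h$,
\[
|\psi_e(t)+\gamma_et|\le
\begin{cases}
C(|t|^2+M\delta),&|\zeta|\le4^s,\\
C(|t|^2+h^s),&\zeta=1.
\end{cases}
\]
\end{lemma}

\begin{proof}
For real $x$ and complex $|z|\le1$, we have $|\K(x+z)|\le C\exp(-x^2/4)$. Therefore
\[
F_e\le C\sum_{l=0}^L2^{-l}h_l^{-1}\exp\{-(X_e+\tau_e)^2/(4h_l^2)\}.
\]
The sum is at most $2/h\le2/\delta$. Each term has $L^2$-norm at most $C2^{-l}h_l^{-1/2}=CH^{-1/2}$. This proves the bounds on $F_e$.

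Let $P_e$ be the Taylor polynomial of degree $s_0$ of $u\mapsto g_e(u-\tau_e)$ at zero. Then $|g_e(u-\tau_e)-P_e(u)|\le C|u|^s$ for all real $u$. For $|u|>1$ this holds because $g_e$ is bounded. The identity $\int P_e(u)\K_{h_l}(u+t)\,du=P_e(-t)$ holds for real $t$, and hence for complex $t$. It follows that
\[
\psi_e(t)=P_e(-t)+\rho_0+\sum_{l=1}^L\zeta^l(\rho_l-\rho_{l-1}),\qquad|\rho_l|\le Ch_l^s=C\delta4^{-sl}.
\]
At $\zeta=1$ the remainders telescope to $\rho_L$. Finally, $P_e(-t)=-\gamma_et+O(|t|^2)$.
\end{proof}

The error $\Delta_r=\beta_r(\zeta)-\beta^*$ satisfies
\[
\Delta_r=\Delta_{r-1}+A_r(W_ey_e(t_e)),\qquad t_e=v_e^\top\Delta_{r-1}.
\]
A \emph{hybrid run} is this recursion with $y_e$ replaced by $\psi_e$ for a fixed set of comparisons. In the \emph{noiseless run} all the $y_e$ are replaced, and only the weights are random. To \emph{free} a comparison is to replace its summand by a complex number $z$ with $|z|\le5C_2/\delta$.

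\begin{lemma}\label{LeT}
Each of the following holds except with negligible probability.
\begin{itemize}
\item[(a)] For a given hybrid run and a given freed comparison, $\max_r\|\Delta_r\|_\infty\le CM^4\delta$ simultaneously for all $|\zeta|\le1/2$ and all $z$.
\item[(b)] For the noiseless run, the same bound holds simultaneously for all $|\zeta|\le4^s$.
\item[(c)] For the noiseless run at $\zeta=1$, $\|\Delta_M\|_\infty\le CMh^s$.
\end{itemize}
\end{lemma}

The bound in (a) and (b) implies that all $|t_e|\le h/4$. Part (a) includes the run in which no comparison is freed, by taking $z$ equal to the original summand.

\begin{proof}
First fix $\zeta$ and $z$, and suppose that the bound holds before step $r$. Write $\hat y_e$ for whichever of $y_e$ and $\psi_e$ is used. Without freeing,
\begin{equation}\label{step}
\Delta_r=Q_r\Delta_{r-1}+A_r\big(\psi_e(t_e)+\gamma_et_e\big)+A_r\big(W_e\hat y_e(t_e)-\psi_e(t_e)\big).
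\end{equation}
The second term has $\ell_\infty$-norm at most $CM\delta$, by Lemma \ref{LeK}. Given the earlier batches, the summands of the third term are independent with mean zero. In case (a), apply \eqref{bern} with $\sigma^2=CM^2/H$ and $b=C/\delta$. In case (b), $|\psi_e(t_e)|\le1$ and the same choices are valid. As $1/(d\delta)=H\delta$, the third term is at most $CM^3\delta$. Freeing a comparison adds a centered vector of norm at most $C/(d_0\delta)\le\delta$. Lemma \ref{LeQ} now gives $\|\Delta_r\|_\infty\le CM^4\delta$. For large $d$, this constant does not depend on the one in the induction hypothesis. The induction closes, with failure probability at most $d^C\exp(-M^2)$.

While all $|t_e|\le h/2$, one step is Lipschitz in $(\Delta_{r-1},\zeta,z)$ with constant $d^C$. Take a net of $(\zeta,z)$ with mesh $d^{-C'M}$, where $C'$ is large. If the bound holds on the net, induction on $r$ shows that every trajectory stays within $\delta$ of that of a nearest net point. The net has $\exp\{O(M^{3/2})\}$ points, so a union bound proves (a) and (b).

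At $\zeta=1$, Lemma \ref{LeK} gives $|\psi_e(t_e)|\le C(h^s+|t_e|)$. By that lemma and \eqref{bern}, the last two terms of \eqref{step} in the noiseless run are at most $Ch^s+d^{-c}\|\Delta_{r-1}\|_\infty$. Choose $r_0=\lceil C\log d\rceil$ so that the $\ell_\infty$ factor in Lemma \ref{LeQ} is at most $1/d$ for $j=r_0$. Unrolling $r_0$ steps gives, for $r\ge r_0$,
\[
\|\Delta_r\|_\infty\le Cr_0h^s+d^{-c'}\max_{r-r_0\le j<r}\|\Delta_j\|_\infty .
\]
Iterate this $\lfloor M/r_0\rfloor\ge c\log d$ times. The initial error becomes negligible, while $h^s\ge d^{-s}$. This proves (c).
\end{proof}

The next lemma is the key step. It allows errors from different blocks to be averaged.

\begin{lemma}\label{LeB}
Let $w$ be a fixed real vector supported on the block. There is a function $\Xi$ of the data and weights used in Step 3 for this block, equal to $\sum_ew_e\{v_e^\top\widehat\beta(h)-\tau_e\}$ except with negligible probability, such that
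\[
|\E\Xi|\le CM^4h^s\|w\|_1,\qquad\Var\Xi\le CM^5\|w\|_2^2/h .
\]
\end{lemma}

\begin{proof}
Assume $\|w\|_1=1$. Let $\Gamma(\zeta)=\sum_ew_ev_e^\top\Delta_M$ and $\bar\Gamma=\Gamma\,\mathbb I(|\Gamma|\le1)$. A superscript $\circ$ denotes the noiseless run. Define
\[
\Xi=\Re\,\frac1{2\pi}\int_0^{2\pi}\bar\Gamma(\zeta)\sum_{l=0}^L\zeta^{-l}\,d\phi,\qquad\zeta=\tfrac12\exp(\ii\phi).
\]
The sum inside has modulus at most $2^{L+1}=2(H/h)^{1/2}$. By Lemma \ref{LeT}(a) and Cauchy's formula, $\Xi=\Re S_L\Gamma$ except with negligible probability. This is the required identity.

We need two facts about a weight $W$ and an entire function $\Psi(z)=\sum_jc_jz^j$:
\begin{equation}\label{Wfacts}
\E\Psi(W)=\Psi(0)+\Psi'(0),\qquad\E|\Psi(W)-\Psi(0)|^2\le48\,\E|\Psi'(W)|^2 .
\end{equation}
The first follows from \eqref{W}. For the second, the density of the phase lies between $1/2$ and $3/2$ times the uniform density. By Parseval's identity, the left side is at most $\frac32\sum_{j\ge1}|c_j|^216^j$, whereas $\E|\Psi'(W)|^2\ge\frac12\sum_{j\ge1}|c_j|^216^{j-1}$.

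\emph{The mean.} Fix $|\zeta|=1/2$. Pass from the actual run to the noiseless run one comparison at a time. When $e$ is switched, condition on all variables other than $(X_e,Y_e,W_e)$. This fixes $t_e$, and the output is $\Psi(W_e\hat y_e(t_e))$ for a fixed entire function $\Psi$. Let $\mathcal E_e$ be the event of Lemma \ref{LeT}(a) with $e$ freed. It depends only on the conditioned variables. On $\mathcal E_e$ we have $|\Psi(z)|\le1$ for $|z|\le5C_2/\delta$, so the truncation is inactive. By \eqref{Wfacts}, the conditional mean of the output is then
\[
\Psi(0)+\Psi'(0)\psi_e(t_e),
\]
both before and after the switch. Thus $|\E\bar\Gamma(\zeta)-\E\bar\Gamma^\circ(\zeta)|\le2\sum_e\P(\mathcal E_e^c)$, and $|\E\Xi-\E\Xi^\circ|$ is negligible.

On the events of Lemma \ref{LeT}(b) and (c), $\Xi^\circ=\Re S_L\Gamma^\circ$. Cauchy's estimate on the circle of radius $4^s$ gives
\[
|S_L\Gamma^\circ|\le|\Gamma^\circ(1)|+4^{-sL}\max_{|\zeta|=4^s}|\Gamma^\circ(\zeta)|\le CM^4h^s,
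\]
because $4^{-sL}\delta=h^s$. Since $|\Xi^\circ|\le2^{L+1}$ always, the bound on the mean follows.

\emph{The variance.} Fix $|\zeta|=1/2$, and consider the actual run. Write $\partial_e\Gamma$ for the derivative with respect to $W_e$. On $\mathcal E_e$, \eqref{Wfacts} bounds the conditional variance of $\bar\Gamma$ by $48$ times the conditional mean of $|\partial_e\Gamma|^2$. The Efron--Stein inequality gives
\begin{equation}\label{ES}
\Var\bar\Gamma\le48\,\E\sum_e\mathbb I(\mathcal E_e)|\partial_e\Gamma|^2+\sum_e\P(\mathcal E_e^c).
\end{equation}
Also $|\partial_e\Gamma|\le1$ on $\mathcal E_e$, by Cauchy's estimate. It therefore suffices to bound $\sum_e|\partial_e\Gamma|^2$ outside an event of negligible probability.

The Jacobian of step $r$ is $J_rx=x+A_r(W_ey_e'(t_e)v_e^\top x)$. For $|t_e|\le h/2$, Cauchy's estimate and Lemma \ref{LeK} give
\[
|y_e'(t_e)|\le2F_e/h,\qquad|\psi_e'(t_e)+\gamma_e|\le C(h+M\delta/h).
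\]
Apply \eqref{deg}, and apply \eqref{bern} given the earlier batches. The $D$-operator norm of $J_r-Q_r$ is at most $C(h+M^3\delta/h)=o(1)$. Hence every $J_r$ has norm at most one on centered vectors. Bernstein's inequality also shows that $F_e^2$ sums to at most
\[
C(d_0M^2/H+M^2/\delta^2)\le Cd/H
\]
over the comparisons of any item in any batch.

By \eqref{deg}, the functional $x\mapsto\sum_ew_ev_e^\top x$ has norm at most $C\sqrt d\|w\|_2$ relative to $\|\cdot\|_D$. Its composition with $J_M\cdots J_{r+1}$ can thus be written on centered vectors as $x\mapsto z_r^\top Dx$, with $\|z_r\|_D\le C\sqrt d\|w\|_2$. For $e\in E_r$, the chain rule gives $\partial_e\Gamma=(\alpha/d_0)(z_r^\top v_e)y_e(t_e)$. Using \eqref{deg} with $c_e=F_e^2$,
\[
\sum_e|\partial_e\Gamma|^2\le CM\cdot d_0^{-2}\cdot\frac dH\cdot d\|w\|_2^2\le\frac{CM^5\|w\|_2^2}{H}.
\]
As $\|w\|_2^2\ge1/N$, the negligible terms are absorbed, and \eqref{ES} gives the same bound for $\Var\bar\Gamma(\zeta)$. Minkowski's inequality then yields $\Var\Xi\le4(H/h)\cdot CM^5\|w\|_2^2/H$.
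\end{proof}

\subsection{Combining the blocks}

Condition on the split and on all pilots, and suppose that they satisfy Lemma \ref{LeP}. Consider one replication. Let $w^{(j)}$ be the restriction of the optimal flow $w$ to class $j$.

A comparison estimated by the pilot contributes an error of at most $CM^3\delta|w_e|$. If $s=1$, the total is at most $CM^3\Phi_1(\ell)$, and the proof is complete. Let $s>1$. If $N_j\le d$, H\"older's inequality gives $\delta\|w^{(j)}\|_1\le\delta d^{1/q'}\|w\|_q=\|w\|_q$. The comparisons in no class have total weight at most $\|w\|_\infty\le\|w\|_q$.

Now let $N_j>d$. Apply Lemma \ref{LeB} to the part of $w^{(j)}$ assigned to each block, with $h=h^{(j)}$. The resulting variables are independent, because the batches are disjoint. Their sum has $L^2$-norm at most
\[
CM^4\big(h^s\|w^{(j)}\|_1+h^{-1/2}\|w^{(j)}\|_2\big).
\]
Let $\omega_j=\|w^{(j)}\|_\infty$. Then $\|w^{(j)}\|_1\le\omega_jN_j$, $\|w^{(j)}\|_2\le\omega_jN_j^{1/2}$ and $\omega_jN_j^{1/q}\le2\|w\|_q$. By the choice of $h^{(j)}$, the last display is at most
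\[
CM^{4+5s}\big(\omega_jN_j^{1/q}+\delta^s\|w^{(j)}\|_1\big)\le CM^{4+5s}\Phi_s(\ell).
\]
There are $O(\log d)$ classes. By the Minkowski and Markov inequalities, the replication has error at most $CM^{5+5s}\Phi_s(\ell)$ with probability at least $3/4$. The replications are conditionally independent, so their median violates this bound with probability at most $\exp(-M/8)$. \qed

\section{Proof of Theorem \ref{ThL}}

\subsection{A submodel, and proof of part (a)}

Let $X_e$ be uniform on $\I$, and let $\mu_e=\chi_e/\{4(B+1)\}$ for a smooth function $\chi_e$ on $\R$. Let $\|\cdot\|_{(s)}$ be the maximum of the supremum norms of the derivatives of orders $0,\dots,\max(s_0,1)$ and the H\"older seminorm of order $s$. Suppose that
\begin{equation}\label{adm}
\|\chi_e-\mathrm{id}\|_{(s)}\le\tfrac12,\qquad\chi_e(-v_e^\top\beta)=0\qquad\text{for all }e .
\end{equation}
Then $|v_e^\top\beta|\le1/2$, $\chi_e'\in[1/2,3/2]$, and $|\mu_e|\le1/2$ on $\I$. Conditions \ref{conM} and \ref{conS} hold with parameter $\beta$.

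The function $(1+\mu_e)/2$ is increasing on $\I$, with values in $[1/4,3/4]$. It is therefore generated in \eqref{model} by a noise that is independent of $X_e$ and has median zero. The unobserved mass in the two tails can be placed so that the mean is also zero.

Fix a smooth function $0\le\varphi\le1$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. We use the following scaling fact. If $t\le1$ and the derivatives of a function of orders $j\le s_0+1$ are $O(At^{-j})$, then its $\|\cdot\|_{(s)}$-norm is $O(At^{-s})$.

\begin{lemma}\label{LeS}
Suppose that $\|\chi_e-\mathrm{id}\|_{(s)}\le1/4$ and $\chi_e(x_e)=0$ for all $e$. Let $\|a\|_{q'}\le1$, and let $|\epsilon|$ be at most a small constant. There are functions $\widetilde\chi_e$ with $\|\widetilde\chi_e-\mathrm{id}\|_{(s)}\le1/2$ and zeros $x_e-\epsilon a_e$, such that the two laws of the data are within $C|\epsilon|$ in total variation.
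\end{lemma}

\begin{proof}
Leave $\chi_e$ unchanged if $a_e=0$. Otherwise put $x_e'=x_e-\epsilon a_e$ and
\[
\widetilde\chi_e(x)=\chi_e(x)-\chi_e(x_e')\,\varphi\big((x-x_e')/|a_e|^{1/s}\big).
\]
Since $|\chi_e(x_e')|\le2|\epsilon a_e|$, the added term has norm at most $C|\epsilon|$. The Kullback--Leibler divergence is at most $C\epsilon^2\sum_e|a_e|^{2+1/s}\le C\epsilon^2$. Apply Pinsker's inequality.
\end{proof}

By duality,
\begin{equation}\label{dual1}
\min\{\|w\|_q:V^\top w=\ell\}=\max\{\ell^\top u:\|Vu\|_{q'}\le1\}.
\end{equation}
Apply Lemma \ref{LeS} with $\chi_e=\mathrm{id}$, $a=Vu$ for a maximizer $u$, and a small constant $\epsilon>0$. We obtain members of $\mathcal P_s$ with parameters $0$ and $\epsilon u$, at total variation distance less than $1/2$. Hence $\mathcal R_s(\ell)\ge\epsilon\ell^\top u/2$, which proves (a).

\subsection{Proof of part (b)}

The dual unit ball of a sum of two norms is the sum of their dual unit balls. Thus there are $u$, $a$ and $b$ with
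\begin{equation}\label{dual2}
\ell^\top u=\Phi_s(\ell),\qquad Vu=a+b,\qquad\|a\|_{q'}\le1,\qquad\|b\|_\infty\le\delta^s .
\end{equation}
By averaging, we may take $a_e$ and $b_e$ to depend only on $v_e$. The noise distributions constructed below then depend only on $v_e$. Lemma \ref{LeS} will handle the shift $a$. We hide the shift $b$ in oscillations.

\medskip\noindent\emph{Frequencies.}
Label the items by distinct binary strings of length $J=\lceil\log_2n\rceil$. Let $k(e)$ be the first digit in which the labels of $i_e$ and $j_e$ differ. Put
\[
K=\begin{cases}\lceil(2C_0+2)/(s-1)\rceil,&s>1,\\ \lceil\sqrt{(C_0+1)\log d}\,\rceil,&s=1,\end{cases}
\qquad\nu=(2J+1)^K .
\]
There are integers $\nu_1,\dots,\nu_J\in[1,\nu]$ such that $\sum_kn_k\nu_k\ne0$ for every nonzero integer vector with $\sum_k|n_k|\le K$. To see this, choose them one at a time. There are fewer than $\nu$ such vectors, and each forbids at most one value, at the step corresponding to its last nonzero coordinate.

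\medskip\noindent\emph{Random merits.}
Let $c_0$ be a small constant, $t_0=c_0\delta/(M+1)$ and $\omega_k=2\pi\nu_k/t_0$. Let $\vartheta_1,\dots,\vartheta_n$ be independent, each a sum of $M+1$ independent uniform variables on $[0,t_0]$. Then $0\le\vartheta_i\le c_0\delta$. The characteristic function of $\vartheta_i$ vanishes to order $M+1$ at every nonzero multiple of $2\pi/t_0$. Consequently, the phases $z_{ik}=\exp(\ii\omega_k\vartheta_i)$ satisfy
\begin{equation}\label{mom}
\E\Big(\vartheta_i^j\prod_kz_{ik}^{n_k}\Big)=0\qquad\text{if }0\le j\le M\text{ and }0<\sum_k|n_k|\le K .
\end{equation}

\noindent\emph{Two mixtures.}
Set $\epsilon=c_0\{t_0/(\nu\delta)\}^s$, so that $|\epsilon b_e|\le c_0(t_0/\nu)^s$ and $|\omega_k\epsilon b_e|\le2\pi c_0\le1$. Let $\sigma_e=\vartheta_{i_e}-\vartheta_{j_e}$ and $U_e=\epsilon b_e/\cos(\omega_{k(e)}\epsilon b_e)$. Then $|U_e|\le2c_0(t_0/\nu)^s$. With $k=k(e)$, define
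\begin{equation}\label{wig}
\chi_e^\pm(x)=x+\sigma_e\varphi(x/H)\pm U_e\,\varphi(x/\delta)\Re\big\{\exp(\ii\omega_kx)\,z_{i_ek}\,\bar z_{j_ek}\big\}.
\end{equation}
The real part equals $\cos\{\omega_k(x+\sigma_e)\}$. By the scaling fact, $\|\chi_e^\pm-\mathrm{id}\|_{(s)}\le Cc_0\le1/4$. At $x=-\sigma_e\mp\epsilon b_e$ both cutoffs equal one, and substitution shows that this point is the zero of $\chi_e^\pm$. Let $\mathbb Q_\pm$ be the laws of the data, averaged over $\vartheta$.

\begin{lemma}\label{LeM}
The total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ tends to zero as $d\to\infty$, uniformly over $\ell$ and over designs satisfying Condition \ref{conD}.
\end{lemma}

\begin{proof}
Replace all the $z_{ik}$ in \eqref{wig} by independent uniform points of the unit circle, independent of $\vartheta$. The two signs then give the same law. Indeed, multiply $z_{ik}$ by $-1$ whenever digit $k$ of item $i$ is one. This preserves the law of the phases and reverses the last term of \eqref{wig} for every $e$. It remains to bound the effect of the replacement, for either sign.

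We replace the phases of one item $i$ at a time. Condition on all $X_e$, and on the merits and phases of the other items. Only the comparisons involving $i$ are affected. Given also $\vartheta_i$ and the phases of $i$, their means are
\[
\mu_e^0+G_e,\qquad G_e=G_e'\vartheta_i+\Re(G_e''z_{ik(e)}),
\]
where $\mu_e^0,G_e',G_e''$ are fixed and
\[
|\mu_e^0|\le\tfrac12,\qquad|G_e'|\le\mathbb I(|X_e|\le H),\qquad|G_e''|\le|U_e|\,\mathbb I(|X_e|\le\delta).
\]
Take as reference the law of independent outcomes with means $\mu_e^0$. The likelihood ratio is $\prod_e(1+\xi_eG_e)$, where $\xi_e=Y_e/(1+Y_e\mu_e^0)$. Under the reference law the $\xi_e$ are independent, with mean zero and variance at most $4/3$. Let $\E_1$ and $\E_2$ average over the variables of item $i$ before and after the replacement. By orthogonality, the squared $L^2$ distance between the two averaged likelihood ratios is at most
\begin{equation}\label{L2}
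\sum_S(4/3)^{|S|}\Big|(\E_1-\E_2)\prod_{e\in S}G_e\Big|^2,
\end{equation}
where $S$ ranges over sets of comparisons involving $i$.

Expand the product over the $2^{|S|}$ partitions $S=S'\cup S''$, taking the first term of $G_e$ on $S'$ and the second on $S''$. By \eqref{mom}, a term with $|S'|\le M$ and $|S''|\le K$ has the same mean under $\E_1$ and $\E_2$. For any other term, the difference of means is at most
\[
2\prod_{e\in S'}c_0\delta|G_e'|\prod_{e\in S''}|G_e''| .
\]
Apply the Cauchy--Schwarz inequality over the partitions, and average over the independent $X_e$. By Condition \ref{conD}, the mean of \eqref{L2} is at most
\[
4\sum_{j>M\text{ or }l>K}\frac{x^jy^l}{j!\,l!},\qquad
x=Cc_0^2\,dH\delta^2,\quad y=Cc_0^2\,d\delta(t_0/\nu)^{2s}.
\]
For small $c_0$ we have $x\le1/2$ and $y\le d^{1-s}\nu^{-2}$, since $d\delta^{2s+1}=d^{1-s}$. The sum is therefore at most $C(2^{-M}+y^K)$. Take square roots and add over the items. The total variation distance is at most
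\[
Cn\big(2^{-M/2}+d^{-(s-1)K/2}\nu^{-K}\big).
\]
Here $n\le2d^{C_0}$ and $\nu^K\ge3^{K^2}$, so the bound tends to zero by the choice of $K$.
\end{proof}

For each $\vartheta$, apply Lemma \ref{LeS} to $\chi_e^\pm$ with $\pm\epsilon$ and $a$. By \eqref{dual2}, the new zeros are $-\sigma_e\mp\epsilon v_e^\top u$. Thus \eqref{adm} holds with $\beta_\pm=(\vartheta,0)\pm\epsilon u$. We have two mixtures of members of $\mathcal P_s$, at total variation distance at most $C\epsilon+o(1)\le1/4$.

Let $\ell_\theta$ be the merit part of $\ell$. Its coordinates sum to zero, so $\ell^\top\beta_\pm$ has mean $\pm\epsilon\Phi_s(\ell)$. Its variance is at most $\delta^2\|\ell_\theta\|_2^2$. There are two cases.

Suppose that $\delta\|\ell_\theta\|_2\le\epsilon\Phi_s(\ell)/10$. By Chebyshev's inequality, $\ell^\top\beta_\pm$ is within $\epsilon\Phi_s(\ell)/2$ of its mean with probability at least $24/25$. If $\mathcal R_s(\ell)<\epsilon\Phi_s(\ell)/2$, the sign of an estimator would distinguish the mixtures with total error at most $2(1/4+1/25)<3/4$. This contradicts the total variation bound.

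Otherwise, take $u'=(\delta\ell_\theta/\|\ell_\theta\|_2,0)$. Condition \ref{conD} and $q'\ge2$ give $\|Vu'\|_{q'}^{q'}\le Cd\delta^{q'}=C$. Part (a) and \eqref{dual1} then give $\mathcal R_s(\ell)\ge c\delta\|\ell_\theta\|_2$.

In both cases $\mathcal R_s(\ell)\ge c\epsilon\Phi_s(\ell)$. Finally, $\epsilon^{-1}\le C(M\nu)^s$ and $J\le C\log d$, which yields the stated $\Lambda_d$. \qed

\section{Proofs of the corollaries}

Corollary \ref{CoMain} follows directly from the two theorems.

\begin{proof}[Proof of Corollary \ref{CoDist}]
A flow for $\theta_i-\theta_j$ is in particular a unit flow from $i$ to $j$, so $\|w\|_1\ge\dist(i,j)$. Theorem \ref{ThL}(b) gives the lower bound. If $p=0$ and $s=1$, add the pilot estimates along a shortest path. By Lemma \ref{LeP}, the error is at most $CM^3d^{-1/3}\dist(i,j)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CoRes}]
Condition \ref{conB} holds by example (ii), with $C_0=\max(2,s)$. H\"older's inequality gives $\delta^s\|w\|_1\le(N/d^s)^{1/q'}\|w\|_q\le\|w\|_q$. Apply Theorems \ref{ThU} and \ref{ThL}(a).
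\end{proof}

\begin{proof}[Proof of Corollary \ref{CoGrid}]
Choose a uniform vertex of a subcube with side of order $\rho$, within distance $C\rho$ of $i$ and $j$. Join it to $i$ and to $j$ by shortest grid paths that stay within bounded distance of the straight segments. Average the resulting unit flows, and divide the flow on each edge equally among its $d$ comparisons. Then $\|w\|_1\le C\rho$.

There are $O(t^{k-1})$ edges at distance $t-1$ from $\{i,j\}$, and each is used with probability $O(t^{1-k})$. Therefore
\[
\|w\|_q\le C\delta\Big(\sum_{1\le t\le C\rho}t^{-(k-1)s/(s+1)}\Big)^{1/q}\le C\delta\rho^{\max(0,1-k/q')} .
\]
Conversely, every unit flow has $\|w\|_1\ge\rho$. For $t\in\{1,\rho\}$, the potential $u=\max\{0,1-\dist(\cdot,i)/t\}$ gives
\[
1=w^\top Vu\le\|w\|_q\cdot C(dt^k)^{1/q'}/t .
\]
These bounds match. Apply Corollary \ref{CoMain}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CoEta}]
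Every flow for $\eta_j$ has $1\le\|w\|_1\le N^{1/q'}\|w\|_q$. A block with $m$ items has at most $C_0dm/2$ comparisons. Summing Condition \ref{conB} over the blocks therefore gives $\|V\beta\|_2^2\ge cN\|\eta\|_2^2$. By duality, some flow has $\|w\|_2\le CN^{-1/2}$. It then has $\|w\|_1\le C$ and $\|w\|_q\le CN^{-1/q'}$. Hence $\Phi_s(\eta_j)$ is of order $N^{-s/(2s+1)}+\delta^s$. Apply Corollary \ref{CoMain}, noting for $s=1$ that Condition \ref{conB} forces $N\ge cd$.
\end{proof}

\end{document}
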